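# Oracle-Efficient Inverse Reinforcement Learning in Contextual MDPs with Arbitrary Reward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Inverse Reinforcement Learning (IRL) in Contextual MDPs when the reward lies in an arbitrary bounded class $\mathcal F$, such as a class of neural networks. Contexts are i.i.d., the dynamics are known, and the agent sees one expert trajectory of length $H$ in each of $n$ contexts. The known methods with fast rates for general classes enumerate the class or its covers. We show that it suffices to have an oracle that minimizes the usual IRL loss on supplied targets and start states. After polynomially many calls, our algorithm returns one reward, a non-negative combination of members of $\mathcal F$, and acts by soft planning. For a finite class and any $\kappa\in(0,1]$, with high probability and under every reward in the class, its sub-optimality is at most $1+\kappa$ times the expert's plus $\tilde O(H\log|\mathcal F|/(\kappa n))$. For an optimal expert and any class of state rewards, it matches a minimax lower bound over dynamics, up to logarithms, a factor $H^2$, and an additive $\tilde O(H^2/n)$. The method extends to unknown dynamics when the action-value functions of all policies lie in a known class.

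## 1 Introduction

A physician's goals depend on the patient. Static information, such as age or weight, affects both how a treatment works and what counts as a good outcome. Hospital records contain one course of treatment per patient and no reward signal. An agent trained on these records must then treat patients it has never seen.

Belogolovsky et al. (2019) formalized this task as Contextual IRL (COIRL). They proposed a loss for the mapping from contexts to rewards and analyzed it for linear mappings. On real sepsis data, however, their linear mapping matched 45% of the clinicians' actions, while a neural mapping trained on the same loss matched 84%. Their guarantees do not cover the model that worked.

This raises a basic question. *Suppose that we can minimize the COIRL loss over a class of non-linear rewards. Is that enough to act well in new contexts, with as few demonstrations as a computationally unbounded learner would need?*

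One minimization is not enough, because a reward can explain the expert perfectly and still induce a bad policy. Recent algorithms overcome this at fast rates in one-step problems (Joshi et al., 2026; Dewasurendra, 2026). They keep a weight for every member of the class or of its covers, so their cost is exponential in the number of parameters.

We answer the question positively, up to horizon and logarithmic factors. The algorithm builds an ensemble of rewards by repeatedly minimizing the loss with shifted targets. The ensemble is large enough to overfit. We show that a fresh batch of data can repair this with a correction only half as large, so logarithmically many batches suffice.

Section 2 gives the model and earlier results. Section 3 presents the algorithm, its analysis, and an extension to unknown dynamics. Section 4 gives rates for specific classes and a lower bound. The concentration arguments are in the appendix.

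There are three contributions. The first is an oracle-efficient algorithm with fast rates for general reward classes (Theorem 1), which to our knowledge is new even for $H=1$. The second is that the guarantee holds with a single trajectory per context in a stochastic MDP. The third is a version that needs no model of the dynamics, under action-value realizability (Theorem 2).

## 2 Preliminaries

**Contextual MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. A context $c$ determines an initial distribution and a transition kernel $P_c$. Both are known, except in Section 3.4. A reward is a function $f(c,s,a)$, and $\mathcal F$ is a class of rewards with values in $[0,1]$. The model of Belogolovsky et al. is $f(c,s,a)=f_W(c)^\top\phi(s)$, suitably rescaled.

Episodes have $H$ steps, with weights $w_t\ge0$ that sum to one. Uniform weights give the episodic criterion, and $w_t\propto\gamma^t$ gives the truncated discounted one. For a Markov policy $\pi$, which may depend on context and time, let
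$$V^\pi_{f,h}(s)=\mathbb E^\pi\Big[\sum_{t\ge h}w_tf(c,s_t,a_t)\,\Big|\,s_h=s\Big].$$
Define $Q^\pi_{f,h}$, $V^*_{f,h}$ and $Q^*_{f,h}$ as usual. We suppress $c$ in this notation. The *gap* $g_{f,h}(s,a)=V^*_{f,h}(s)-Q^*_{f,h}(s,a)$ lies in $[0,1]$, and telescoping gives
$$V^*_{f,h}(s)-V^\pi_{f,h}(s)=\mathbb E^\pi\Big[\sum_{t\ge h}g_{f,t}(s_t,a_t)\,\Big|\,s_h=s\Big].\tag{1}$$
The same identity holds for a history-dependent policy, conditionally on the history. The sub-optimality of $\pi$ in a new context is $\Delta_f(\pi)=\mathbb E[V^*_{f,1}(s_1)-V^\pi_{f,1}(s_1)]$.

**Data.** The agent receives $n$ i.i.d. demonstrations $z=(c,s_1,a_1,\dots,s_H,a_H)$. The expert $\pi_E$ may be randomized, history-dependent and sub-optimal. It need not belong to any policy class. No other contexts are available for training.

**Complexity.** Let $\mathcal N_n(u)$ be the least $N$ with the following property: for any $c_1,\dots,c_n$, some $N$ members of $\mathcal F$ approximate every member within $u$ on $\{c_1,\dots,c_n\}\times\mathcal S\times\mathcal A$. We assume throughout that suprema over $\mathcal F$ are measurable.

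**Soft planning.** For any bounded reward $\theta$, set $V^{\rm soft}_{\theta,H+1}=0$ and
$$V^{\rm soft}_{\theta,h}(s)=\log\sum_a\exp\big(w_h\theta(c,s,a)+P_cV^{\rm soft}_{\theta,h+1}(s,a)\big).$$
The soft-optimal policy $\pi_\theta$ chooses actions in proportion to the summands (Ziebart et al., 2010). Let $\mathrm{Ent}^\pi_h(s)\in[0,H\log|\mathcal A|]$ be the expected sum of the action entropies from $(h,s)$ onward. Backward induction gives
$$V^{\rm soft}_{\theta,h}(s)=\max_\pi\big[V^\pi_{\theta,h}(s)+\mathrm{Ent}^\pi_h(s)\big],\tag{2}$$
and $\pi_\theta$ attains the maximum at every $(h,s)$. We also have
$$0\le V^{\rm soft}_{\theta+\theta',h}(s)-V^{\rm soft}_{\theta,h}(s)-V^{\pi_\theta}_{\theta',h}(s)\le\tfrac12\|\theta'\|_\infty^2.\tag{3}$$
To see this, differentiate the recursion in the direction $\theta'$. The first derivative is $V^{\pi_\theta}_{\theta',h}(s)$. The second is $\mathbb E^{\pi_\theta}\sum_{t\ge h}\mathrm{Var}_{a\sim\pi_\theta}Q^{\pi_\theta}_{\theta',t}(s_t,a)$. By the law of total variance, this is at most the variance of the return, and hence at most $\|\theta'\|_\infty^2$.

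**The oracle.** The algorithm searches $\mathcal F$ through one operation. It supplies contexts $c_j$, distributions $\xi_j$ over start pairs $(h,s)$, and signed targets $\mu_j\in\mathbb R^{\mathcal S\times\mathcal A}$. The oracle returns an $f\in\mathcal F$ that minimizes
$$\mathrm{Loss}(f)=\frac1m\sum_{j=1}^m\Big[\mathbb E_{(h,s)\sim\xi_j}V^*_{f,h}(s)-\langle f(c_j,\cdot,\cdot),\mu_j\rangle\Big]\tag{4}$$
within $1/n$. The $j$th value function is computed in context $c_j$. This is the COIRL loss, with the supplied targets in place of the expert's feature expectations. It is convex in the outputs of $f$. The algorithm can evaluate any reward that the oracle has returned.

### 2.1 Apprenticeship Learning and Inverse Reinforcement Learning

Abbeel and Ng (2004) and Syed and Schapire (2007) match an expert's value under all linear rewards, at the rate $n^{-1/2}$. Amin et al. (2017) and Belogolovsky et al. (2019) treat changing tasks. With sampled trajectories, their bounds scale as $\varepsilon^{-2}$ in the accuracy $\varepsilon$.

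Faster rates are known for linear rewards when an optimal expert's feature vector is observed exactly. In dimension $d$, efficient online algorithms have regret $O(d\log T)$ (Sakaue et al., 2025), $O(d)$ (Cai et al., 2026) and $O(\sqrt d)$ (Gupta et al., 2026). All of them maintain a metric on the parameter space.

For a finite class in a one-step problem, Joshi et al. (2026) compete with a $\Delta$-sub-optimal expert up to an error of order $\log|\mathcal F|/n+\sqrt{\Delta\log|\mathcal F|/n}$. Dewasurendra (2026) handles infinite classes through an entropy integral. These results allow adversarial contexts and do not depend on the number of actions, but the algorithms rely on enumeration.

## 3 Methods

Section 3.1 turns the value guarantee into an optimization problem. Section 3.2 solves that problem from data. Section 3.3 discusses related methods, and Section 3.4 removes the model of the dynamics.

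### 3.1 Problem formulation

A small example shows why rewards must be combined. Take one step, three actions, and the rewards $f_1=(1,1,0)$ and $f_2=(1,0,1)$. The expert plays the first action, so both rewards have zero loss. The soft-optimal policy of any positive multiple of one reward loses at least $1/3$ under the other. A large multiple of $f_1+f_2$ is nearly optimal under both.

We will also use the expert's states as start states. Fix a probability vector $\rho$ on $\{1,\dots,H\}$ and put $\bar\rho_t=\sum_{h\le t}\rho_h$. For any value function and demonstration $z$, write $V(z)=\sum_h\rho_hV_h(s_h)$. The sub-optimalities of $\pi$ and of the expert from these starts are
$$\Delta^\rho_f(\pi)=\mathbb E\big[V^*_f(z)-V^\pi_f(z)\big],\qquad e^\rho_f=\mathbb E\sum_t\bar\rho_t\,g_{f,t}(s_t,a_t).$$
We use two choices of $\rho$. If $\rho_1=1$, these quantities are $\Delta_f(\pi)$ and $\Delta_f(\pi_E)$. If $\rho$ is uniform, we write $\Delta_f^{\rm unif}$ and $e_f^{\rm unif}$. For both choices, $e_f^{\rm unif}\le e_f^\rho$.

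Let $\alpha$ and $\beta$ denote finitely supported non-negative weights on $\mathcal F$, and let $\mathbf 1_f$ be the unit weight on $f$. Write $\theta_\alpha=\sum_f\alpha_ff$ and $\pi_\alpha=\pi_{\theta_\alpha}$. The *gain* from adding $\beta$ to $\alpha$ is
$$G_\alpha(\beta;z)=\sum_f\beta_fV^*_f(z)+V^{\rm soft}_{\theta_\alpha}(z)-V^{\rm soft}_{\theta_{\alpha+\beta}}(z),\qquad G_\alpha(\beta)=\mathbb E\,G_\alpha(\beta;z).$$
It is concave in $\beta$, and
$$G_\alpha(\beta+\beta')=G_\alpha(\beta)+G_{\alpha+\beta}(\beta').\tag{5}$$
Given a price $p_f$ for each reward, define the *surplus*
$$\mathrm{Sur}(\alpha,p)=\sup_{\beta\ge0}\big[G_\alpha(\beta)-\langle\beta,p\rangle\big].$$

**Lemma 1.** *(a) $\mathrm{Sur}(0,e^\rho)\le H\log|\mathcal A|$. (b) For every $f\in\mathcal F$, $\Delta^\rho_f(\pi_\alpha)\le p_f+\sqrt{2\,\mathrm{Sur}(\alpha,p)}$.*

**Proof.** (a) The soft value is at least the optimal value, which is at least the expert's expected remaining return. By (1),
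$$\mathbb EV^{\rm soft}_{\theta_\beta}(z)\ge\sum_f\beta_f\big(\mathbb EV^*_f(z)-e^\rho_f\big).$$
Also $V^{\rm soft}_0\le H\log|\mathcal A|$. Substituting both bounds into $G_0(\beta)$ proves (a).

(b) By (3), $G_\alpha(x\mathbf 1_f)\ge x\Delta^\rho_f(\pi_\alpha)-x^2/2$ for $x>0$. Hence $\Delta^\rho_f(\pi_\alpha)\le p_f+x/2+\mathrm{Sur}(\alpha,p)/x$. Optimize over $x$. ∎

It therefore suffices to make the surplus very small while keeping the prices close to the expert's sub-optimalities.

### 3.2 Algorithm

**Estimating the expert's value.** Raw returns are too noisy for a fast rate. Given a reference policy $\bar\pi$, we use
$$\hat V_f(z)=V^{\bar\pi}_f(z)+\sum_t\bar\rho_t\big[Q^{\bar\pi}_{f,t}(s_t,a_t)-V^{\bar\pi}_{f,t}(s_t)\big].$$
Both $\hat V_f(z)$ and $V^\pi_f(z)$ are linear in $f$. Write them as $\langle f(c,\cdot,\cdot),\hat\mu(z)\rangle$ and $\langle f(c,\cdot,\cdot),\mu^\pi(z)\rangle$. The two vectors are computed by policy evaluation.

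**Parameters.** Fix $\kappa\in(0,1]$ and $\delta\in(0,1)$. Let $\Gamma\ge1$ be a known number such that
$$u\log\mathcal N_n(\kappa u/H)\le\Gamma\qquad\text{for all }u\in[\Gamma/n,\,1].\tag{6}$$
For a finite class one can take $\Gamma=\log(e|\mathcal F|)$. Put
$$\iota=\log\frac{8nH\log(2|\mathcal A|)}{\kappa\delta},\qquad\chi=\log(8nH|\mathcal S||\mathcal A|),\qquad\varepsilon=C\,\iota^8\chi\,\frac{H\Gamma}{\kappa n},$$
where $C$ is a large absolute constant. We assume $\varepsilon\le1$, since otherwise the guarantee below is vacuous. The notation $\tilde O$ hides fixed powers of $\iota$ and $\chi$. Finally, let
$$L=\lceil\log_2(8n^2H\log|\mathcal A|)\rceil,\qquad\kappa_0=\frac\kappa{2L},\qquad R=\max\{1,\lceil\log_2(\kappa/\varepsilon)\rceil\}.$$

**Algorithm 1: Boosting with rising prices**

1. Split the data into $RL$ batches of size $m=\lfloor n/(RL)\rfloor$. Let $\bar\pi$ be the uniform policy.
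2. For each phase $k=1,\dots,R$:
   - Set $\nu=2^{R-k}\varepsilon/\kappa$ and $\alpha=0$. Take $\rho$ uniform if $k<R$, and $\rho_1=1$ if $k=R$.
   - For each stage $i=1,\dots,L$:
     - Take a fresh batch $z_1,\dots,z_m$. Let $\xi_j$ put mass $\rho_h$ on the pair $(h,s_h)$ of $z_j$.
     - Set $b=2^{1-i}H\log|\mathcal A|$, $B=b/(\kappa_0\nu)$ and $\beta=0$.
     - For $t=0,\dots,\lceil40B^2/b\rceil-1$, call the oracle with the targets
       $$\mu_j=\hat\mu(z_j)+\frac{\hat\mu(z_j)-\mu^{\pi_{\alpha+\beta}}(z_j)}{i\kappa_0},$$
       receive $f$, and update
       $$\beta\leftarrow\tfrac t{t+2}\,\beta+\tfrac{2B}{t+2}\,\mathbb I\{\mathrm{Loss}(f)<-\nu\}\,\mathbf 1_f.$$
     - Set $\alpha\leftarrow\alpha+\beta$.
   - Set $\bar\pi\leftarrow\pi_\alpha$.
3. Return $\hat\theta=\theta_\alpha$.

Each target lies beyond the expert's estimated features, on the side away from the agent's. The first $R-1$ phases serve only to learn a good reference policy. At test time, the agent runs soft value iteration once with the reward $\hat\theta$.

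**Theorem 1.** *Let $\mathcal F$ be any class of $[0,1]$-valued rewards satisfying (6). Suppose that the dynamics are known and that the $n$ demonstrations are i.i.d. from any expert. With probability at least $1-\delta$, Algorithm 1 returns $\hat\theta$ such that, simultaneously for all $f\in\mathcal F$,*
$$\Delta_f(\pi_{\hat\theta})\le(1+\kappa)\,\Delta_f(\pi_E)+\varepsilon,\qquad\varepsilon=\tilde O\Big(\frac{H\Gamma}{\kappa n}\Big).$$
*It makes $O(L^2H\log|\mathcal A|/\varepsilon^2)$ oracle calls. The number of other arithmetic operations and reward evaluations is polynomial in $n,H,|\mathcal S|,|\mathcal A|$.*

The proof rests on two lemmas. Let $\hat{\mathbb E}$ denote the average over the current batch, and put
$$\hat G_\alpha(\beta)=\hat{\mathbb E}\,G_\alpha(\beta;z),\qquad\hat e_f=\hat{\mathbb E}\big[V^*_f(z)-\hat V_f(z)\big],\qquad\zeta=\kappa_0/100.$$

**Lemma 2 (Estimation).** *Condition on the batches used before some stage. Suppose that*
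$$\Delta^{\rm unif}_f(\bar\pi)\le2e_f^{\rm unif}+2\nu\qquad\text{for all }f\in\mathcal F.\tag{7}$$
*With probability at least $1-\delta/(RL)$, for all $\beta$ with $\|\beta\|_1\le B$ and all $f\in\mathcal F$,*
$$|\hat G_\alpha(\beta)-G_\alpha(\beta)|\le\zeta\big(G_\alpha(\beta)+B\nu\big),\qquad|\hat e_f-e^\rho_f|\le\zeta\big(e^\rho_f+\nu\big).\tag{8}$$

The proof is in the appendix. The additive error in the gain is proportional to $B$, the size of the *correction*. It does not depend on the size of the ensemble $\alpha$ that has already been built.

Define the prices $p^i_f=e^\rho_f+i\kappa_0(e^\rho_f+\nu)$.

**Lemma 3 (Halving).** *Suppose that $\mathrm{Sur}(\alpha,p^{i-1})\le b$ at the start of stage $i$, and that (8) holds. Then the correction $\hat\beta$ found in this stage satisfies $\mathrm{Sur}(\alpha+\hat\beta,p^i)\le b/2$.*

**Proof.** Let
$$U(\beta)=G_\alpha(\beta)-\langle\beta,p^i\rangle,\qquad\hat U(\beta)=\hat G_\alpha(\beta)-\sum_f\beta_f\big[(1+i\kappa_0)\hat e_f+i\kappa_0\nu\big].$$

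*Optimization.* By (3), the derivative of $\hat U$ in coordinate $f$ is
$$\hat{\mathbb E}\big[V^*_f-V_f^{\pi_{\alpha+\beta}}\big]-(1+i\kappa_0)\,\hat{\mathbb E}\big[V^*_f-\hat V_f\big]-i\kappa_0\nu=-i\kappa_0\big(\mathrm{Loss}(f)+\nu\big).$$
The inner loop is therefore the Frank–Wolfe method for the concave function $\hat U$ on $\{\beta\ge0:\|\beta\|_1\le B\}$. Since $\nu n\ge20L$, each linear step has error at most $Bi\kappa_0/n\le b/20$.

Any two feasible rewards $\theta_\beta$ differ by at most $B$ in sup norm. Let $d_t$ be the optimization error after $t$ steps, minus $b/20$. Then (3) gives
$$d_{t+1}\le\frac t{t+2}\,d_t+\frac{2B^2}{(t+2)^2}.$$
By induction, $d_t\le2B^2/(t+2)$ for $t\ge1$. Thus $\hat\beta$ maximizes $\hat U$ within $b/10$.

*Localization.* Put $x(\beta)=\kappa_0\sum_f\beta_f(e^\rho_f+\nu)$. The assumption on the surplus gives, for every $\beta\ge0$,
$$U(\beta)\le b-x(\beta),\qquad G_\alpha(\beta)\le b+2x(\beta)/\kappa_0.\tag{9}$$
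Recall that $B\nu=b/\kappa_0$. For feasible $\beta$, (8) and (9) give
$$|\hat U(\beta)-U(\beta)|\le\zeta\Big(b+\frac{2x(\beta)+b}{\kappa_0}\Big)+\frac{2\zeta x(\beta)}{\kappa_0}\le\frac{2b+4x(\beta)}{100}.\tag{10}$$
Since $\hat U(\hat\beta)\ge\hat U(0)-b/10=-b/10$, we get $-0.1b\le1.02b-0.96\,x(\hat\beta)$. Hence $x(\hat\beta)\le2b$.

Now take any $\beta\ge0$ with $U(\beta)\ge0$. By (9), $x(\beta)\le b$, so $\|\beta\|_1\le B$. The error (10) is then at most $b/10$ at both $\beta$ and $\hat\beta$. It follows that $U(\beta)-U(\hat\beta)\le0.3b$. Because $U(0)=0$, this bounds $\sup U-U(\hat\beta)$. Finally, by (5),
$$\mathrm{Sur}(\alpha+\hat\beta,p^i)=\sup_{\beta'\ge0}U(\hat\beta+\beta')-U(\hat\beta)\le0.3b.\qquad∎$$

**Proof of Theorem 1.** Consider a phase in which (7) holds and every stage satisfies (8). Lemma 1(a) and $L$ applications of Lemma 3 give
$$\mathrm{Sur}(\alpha,p^L)\le2^{-L}H\log|\mathcal A|\le\frac1{8n^2}.$$
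Since $\kappa\nu\ge1/n$, Lemma 1(b) gives, for all $f$,
$$\Delta^\rho_f(\pi_\alpha)\le e^\rho_f+\frac\kappa2(e^\rho_f+\nu)+\frac1{2n}\le(1+\kappa)e^\rho_f+\kappa\nu.\tag{11}$$
In the first phase $\nu\ge1/2$, so (7) holds trivially. If $k<R$, then (11) implies (7) for the next phase, where $\nu$ is halved. If $k=R$, then (11) is the claim. By Lemma 2 and a union bound, all stages satisfy (8) with probability at least $1-\delta$.

A stage makes at most $1+40b/(\kappa_0\nu)^2$ calls. The second term is geometric in both $i$ and $k$, and $\kappa_0\nu\ge\varepsilon/(2L)$. Summing gives the stated count. Preparing a call requires only soft planning and policy evaluation in $m$ contexts. ∎

### 3.3 Existing approaches

**Boosting.** Ratliff et al. (2009) build non-linear rewards by functional gradient steps. A direct statistical analysis of boosting pays for every member of the ensemble, through fresh data or uniform convergence. This costs an additional power of $1/\varepsilon$. Lemma 3 avoids that cost.

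**Other oracle-efficient methods.** Moulin et al. (2025) imitate an arbitrary expert using an optimization oracle over action-value functions. For general non-convex classes, their sample complexity scales as $\varepsilon^{-4}$. Oracle-efficient rates of order $n^{-1/2}$ are known for related prediction problems (Okoroafor et al., 2025; Hu et al., 2026).

**Sources of the techniques.** The tools we combine have the following origins.

- Making a gradient small through a sequence of increasingly regularized problems is due to Allen-Zhu (2018) and Foster et al. (2019). Rising prices are an $\ell_1$ version of that idea, with penalties scaled by the expert's sub-optimality.
- The inner loop uses the standard Frank–Wolfe analysis (Jaggi, 2013).
- The estimate $\hat V_f$ is a control variate of the kind used by Jiang and Li (2016).
- Restarting from expert states follows Bagnell et al. (2003) and Swamy et al. (2023).
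- The appendix uses Maurey's sampling argument, threshold tests at many scales (Dewasurendra, 2026), chaining for non-negative losses (Srebro et al., 2010), and offset symmetrization (Liang et al., 2015).

### 3.4 Unknown dynamics

When $H=1$, Algorithm 1 uses no transition model, and (4) is an ordinary supervised loss. We can therefore apply it one step at a time, backward in time, as in Bagnell et al. (2003).

Let $f^*$ be the true reward, with values in $[0,1]$. Let $\mathcal Q$ be a class of $[0,1]$-valued functions that contains $Q^\pi_{f^*,h}$ for every Markov policy $\pi$ and every $h$. Its covering numbers are now taken on $n$ pairs $(c,s)$ and all actions.

**Theorem 2.** *Suppose that such a class $\mathcal Q$ satisfies (6) and has a one-step oracle (4). From $n\ge H$ i.i.d. demonstrations, without the dynamics, polynomially many oracle calls produce a policy $\hat\pi$ such that, with probability at least $1-\delta$,*
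$$\Delta_{f^*}(\hat\pi)\le(1+\kappa)\,\Delta_{f^*}(\pi_E)+\tilde O\Big(\frac{H^3\Gamma}{\kappa n}\Big).$$
*The hidden factors do not depend on $|\mathcal S|$.*

**Proof.** For $h=H,\dots,1$, take $\lfloor n/H\rfloor$ fresh demonstrations. Treat $(c,s_h)$ as the context and $a_h$ as the expert's action in a one-state, one-step problem with reward class $\mathcal Q$. Obtain $\hat\pi_h$ from Theorem 1 with parameters $\kappa'=\kappa/(2H)$, $2\Gamma$ and $\delta/H$. The additive error is $\varepsilon'=\tilde O(H^2\Gamma/(\kappa n))$.

Drop the subscript $f^*$, and take expectations along the expert's trajectory. Let
$$d_h=\mathbb E[V^*_h(s_h)-V_h^{\hat\pi}(s_h)],\qquad M_h=\mathbb E\max_aQ^{\hat\pi}_h(s_h,a).$$
Apply the guarantee to $Q^{\hat\pi}_h\in\mathcal Q$:
$$M_h-\mathbb EV_h^{\hat\pi}(s_h)\le(1+\kappa')\big(M_h-\mathbb EQ_h^{\hat\pi}(s_h,a_h)\big)+\varepsilon'.$$
This remains true when $M_h$ is increased to $\mathbb EV^*_h(s_h)$ on both sides. Therefore
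$$d_h\le(1+\kappa')\big(\mathbb Eg_h(s_h,a_h)+d_{h+1}\big)+\varepsilon'.$$
Unroll this recursion, using (1) and $(1+\kappa')^H\le1+\kappa$. ∎

If $\mathcal Q$ has logarithmic metric entropy, as parametric classes do, the number of demonstrations scales as $\varepsilon^{-1}$ for an optimal expert and as $\varepsilon^{-2}$ for an arbitrary one, up to logarithms.

## 4 Rates for Specific Classes

Return to known dynamics. Let $\mathrm{fat}(u)$ be the fat-shattering dimension of $\mathcal F$ at margin $u$, and define
$$F_n=\sup_{u>0}\;u\,\min\{n,\mathrm{fat}(u)\}.$$

**Corollary 1.** *If the expert is optimal for some $f^*\in\mathcal F$, then Algorithm 1 with $\kappa=1$ and a suitable $\Gamma$ achieves $\Delta_{f^*}(\pi_{\hat\theta})=\tilde O(H^2(1+F_n)/n)$ with probability at least $1-\delta$.*

**Proof.** By Alon et al. (1997), there are absolute constants $c_1,c_2>0$ such that, for $u\in(0,1]$,
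$$\log\mathcal N_n(u)\le c_1\,\mathrm{fat}(c_2u)\log^2(2n|\mathcal S||\mathcal A|/u).$$
For $v>F_n/n$, the definition of $F_n$ gives $\mathrm{fat}(v)\le F_n/v$. Hence (6) holds with $\Gamma=\tilde O(H(1+F_n))$. ∎

A standard argument based on unseen examples shows that the dependence on $F_n$ cannot be improved, even with unlimited computation.

**Proposition 1.** *Let $\mathcal F$ be any class of rewards $f(c,s)\in[0,1]$, and let $u>0$. After adding at most $n+2$ states with known rewards, there are known dynamics and a context distribution with the following property. For every learner, some $f\in\mathcal F$ and an optimal expert force*
$$\mathbb E\,\Delta_f(\hat\pi)\ge(1-w_1)\,\frac{u\min\{n,\mathrm{fat}(u)\}}{8n}.$$

**Proof.** Take $M=\min\{n,\mathrm{fat}(u)\}$ shattered pairs $(c_i,s_i)$, with thresholds $t_i$. Make each $s_i$ absorbing, and add two absorbing states with rewards $0$ and $1$. Add start states $x_i$ with reward $0$. At $x_i$, the first action leads to $s_i$. Every other action leads to the reward-one state with probability $t_i$, and to the reward-zero state otherwise.

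Each pair $(c_i,x_i)$ has probability $1/(2n)$. All other episodes start in the reward-zero absorbing state.

Draw a uniform sign pattern and an $f$ that realizes it. Let the expert break ties in a fixed way. Its demonstrations reveal only the signs of the pairs that occur. Each pair is unseen with probability at least $1/2$. In that case the learner errs there with probability $1/2$, and an error costs at least $(1-w_1)u$. Sum over the $M$ pairs. ∎

When $w_1\le1/2$, the two results match up to logarithms, a factor $H^2$, and the additive term $\tilde O(H^2/n)$. Table 1 lists consequences of Theorem 1 and Corollary 1, using the standard entropy and fat-shattering bounds.

**Table 1.** Sub-optimality in new contexts for an optimal expert, up to logarithms.

| Reward class | Bound |
|---|---|
| Finite class of size $N$ | $H\log N/n$ |
| Network with $D$ bounded parameters (its Lipschitz constant enters logarithmically) | $HD/n$ |
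| Linear, with weights and features in the unit ball of $\mathbb R^D$ | $\min\{HD,\,H^2\sqrt D\}/n$ |
| $q$-Hölder mappings on $[0,1]^d$, with $q$, $d$ and the number of features fixed | $H^2n^{-\min\{1,\,q/d\}}$ |

In the linear case the oracle is a convex program. For a finite class and a known bound $\bar\Delta$ on the expert's sub-optimality, tuning $\kappa$ gives an excess over the expert of
$$\tilde O\Big(\sqrt{\frac{\bar\Delta H\log|\mathcal F|}n}+\frac{H\log|\mathcal F|}n\Big).$$
At $H=1$ this is the rate of Joshi et al. (2026), obtained without enumeration. It carries extra logarithmic factors, including one factor of $\log|\mathcal A|$.

## 5 Discussion

For i.i.d. contexts, the ability to minimize the COIRL loss is enough for zero-shot transfer at nearly the best possible rate. The same procedure applies to finite, neural and nonparametric classes. Covers appear only in the analysis, and the algorithm needs just the number $\Gamma$.

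The result is a reduction. It does not make neural network training tractable, and it requires the oracle to be accurate on shifted targets. We have not evaluated the method empirically.

Two questions remain. The first is the best horizon dependence available with this oracle. The second is whether the factor $\log|\mathcal A|$ is necessary for oracle-efficient learning, since enumeration avoids it.

## Appendix A: Proofs for Section 3.2

We condition on all earlier batches, so $\alpha$ and $\bar\pi$ are fixed. Put
$$\eta=\frac\zeta{80H},\qquad\Gamma'=32000\,L\,\Gamma,\qquad u_0=\frac{\Gamma'}n,\qquad\delta'=\frac\delta{4RL}.$$
We have $L,R=O(\iota)$. Since $\varepsilon\le1$ and $C$ is large, we also have $u_0\le1$ and $m\ge\max\{2,n/(2RL)\}$. Applying (6) at $u/(32000L)$ gives
$$\log\mathcal N_n(\eta u/2)\le\Gamma'/u\qquad\text{for }u\in[u_0,1].\tag{12}$$

A *cost family* consists of functions $\ell_f(c,y)\in[0,1]$, indexed by $f\in\mathcal F$. Here $y$ ranges over a set $\mathcal Y$ of at most $H|\mathcal S||\mathcal A|$ points, and we require
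$$|\ell_f(c,y)-\ell_{f'}(c,y)|\le2\max_{s,a}|f(c,s,a)-f'(c,s,a)|.$$
The gaps $g_{f,t}(s,a)$ form a cost family. So do the functions $D_{f,t}(s)=V^*_{f,t}(s)-V^{\bar\pi}_{f,t}(s)$.

### A.1 A dictionary of threshold functions

**Lemma 4.** *Fix a cost family and contexts $c_1,\dots,c_m$. There is a finite indexed family of $\{0,1\}$-valued functions $\psi$ on $\{c_1,\dots,c_m\}\times\mathcal Y$, with lengths $\mathrm{len}(\psi)>0$ satisfying $\sum_\psi e^{-\mathrm{len}(\psi)}\le1/2$, such that the following holds. Every $f$ has weights $\omega_f\ge0$ for which $\tilde\ell_f=\sum_\psi\omega_f(\psi)\psi$ satisfies*
$$\tilde\ell_f\le\ell_f\le(1+4\eta)\tilde\ell_f+2u_0,\qquad\sum_\psi\omega_f(\psi)\le1,\qquad\sum_\psi\omega_f(\psi)\,\mathrm{len}(\psi)\le\Lambda,$$
*where $1\le\Lambda=O(\iota\Gamma')$.*

**Proof.** Consider the levels $u_l=u_0(1+\eta)^l$ that are at most $1$. Their number $N$ is at most $1+2\log(n)/\eta$.

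By (12), at level $l$ there are at most $e^{\Gamma'/u_l}$ functions such that each $\ell_f$ is within $\eta u_l$ of one of them. Call that function $\ell_f^l$, and define
$$\psi_{f,l}=\mathbb I\{\ell^l_f\ge(1+\eta)u_l\}.$$
Give it length $\Gamma'/u_l+\log(2N)$ and weight $u_l-u_{l-1}$, where $u_{-1}=0$. The bounds on $\sum e^{-\mathrm{len}}$ and on the total weight follow. Moreover,
$$\mathbb I\{\ell_f\ge(1+2\eta)u_l\}\le\psi_{f,l}\le\mathbb I\{\ell_f\ge u_l\}.$$

For $x\in[0,1]$, the sum $\sum_l(u_l-u_{l-1})\mathbb I\{x\ge u_l\}$ is the largest level not exceeding $x$, or zero if there is none. It lies between $(x-u_0)/(1+\eta)$ and $x$. Hence
$$\tilde\ell_f\le\ell_f\le(1+2\eta)\big((1+\eta)\tilde\ell_f+u_0\big),$$
which implies the stated approximation.

Finally, $(u_l-u_{l-1})/u_l\le\log(u_l/u_{l-1})$ for $l\ge1$. The weighted length is therefore at most $\Lambda=\Gamma'(1+\log n)+\log(2N)$. ∎

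### A.2 Relative deviations for optimal costs

For each $z$, consider a functional on non-negative functions $\varphi$ on $\mathcal Y$ of the form
$$\Phi_z(\varphi)=\inf_\pi\big[\Omega_z(\pi)+\langle o^\pi_z,\varphi\rangle\big].$$
Here $\pi$ ranges over any set, $\Omega_z\ge0$ has infimum zero, and each $o^\pi_z$ is a non-negative measure of mass at most one. For a cost family and $\|\beta\|_1\le1$, put
$$X_\beta(z)=\Phi_z\Big(\sum_f\beta_f\ell_f(c,\cdot)\Big)\in[0,1].$$

**Lemma 5.** *With probability at least $1-\delta'$, for all such $\beta$,*
$$|\hat{\mathbb E}X_\beta-\mathbb EX_\beta|\le\frac\zeta2\,\mathbb EX_\beta+r,\qquad r=C_1\frac{\iota^3\chi\,\Gamma'}{\zeta m},$$
*where $C_1$ is a sufficiently large absolute constant.*

**Proof.** *Step 1: covering the square roots.* Fix $z_1,\dots,z_m$ and apply Lemma 4. Let
$$\tilde\varphi=\sum_f\beta_f\tilde\ell_f=\sum_\psi\omega(\psi)\psi,\qquad\tilde X_j=\Phi_{z_j}\big(\tilde\varphi(c_j,\cdot)\big).$$
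Then $\sum_\psi\omega(\psi)\mathrm{len}(\psi)\le\Lambda$. Since $\Omega_z\ge0$,
$$\tilde X_j\le X_\beta(z_j)\le(1+4\eta)\tilde X_j+2u_0.\tag{13}$$

For $\tau>0$, draw independent $N_\psi\sim\mathrm{Poisson}(\omega(\psi)/\tau)$ and set $\varphi'=\tau\sum_\psi N_\psi\psi$. At each point, $\varphi'/\tau$ is Poisson with mean $\tilde\varphi/\tau$.

A Poisson variable $Y$ with mean $\lambda$ satisfies $\Pr(|\sqrt Y-\sqrt\lambda|\ge x)\le2e^{-x^2}$. This follows from the Chernoff bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. A union bound over the $m|\mathcal Y|$ points shows that
$$\|\sqrt{\varphi'}-\sqrt{\tilde\varphi}\|_\infty\le\sqrt{\tau\chi}$$
with probability at least $3/4$. By Markov's inequality, $\sum_\psi N_\psi\mathrm{len}(\psi)\le2\Lambda/\tau$ with probability at least $1/2$. Some outcome therefore has both properties.

The number of finite sequences of dictionary elements with total length at most $M$ is at most $e^M\sum_{k\ge0}2^{-k}=2e^M$. This bounds the number of possible outcomes.

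Next, $(\Omega+\langle o,\varphi\rangle)^{1/2}$ is the Euclidean norm of the vector with entries $\sqrt\Omega$ and $\sqrt{o(y)\varphi(y)}$. The triangle inequality gives
$$\big|\sqrt{\Phi_z(\varphi)}-\sqrt{\Phi_z(\varphi')}\big|\le\|\sqrt\varphi-\sqrt{\varphi'}\|_\infty.$$
Take $\tau=4^{-l}/\chi$. As $\beta$ varies, the vectors $v=(\tilde X_j^{1/2})_{j\le m}$ then have a sup-norm cover of radius $2^{-l}$ and log-size at most $K4^l$, where $K=3\Lambda\chi$.

*Step 2: chaining.* Let $J=\lceil\log_2m\rceil$ and $\vartheta=\zeta/6$. For $1\le l\le J$, take the cover element of $v$, subtract $2^{-l}$ from each coordinate, and take the positive part. Call the result $v^l$, and set $v^0=0$. Then $v^l\ge0$ and $v-2^{1-l}\le v^l\le v$ coordinatewise.

The increments $d^l=(v^l)^2-(v^{l-1})^2$ take at most $e^{2K4^l}$ values. They satisfy
$$\|d^l\|_2^2\le64\cdot4^{-l}\sum_j\tilde X_j.$$

Let $\sigma_j$ be independent random signs. For a fixed vector $d$ and $\lambda,y>0$,
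$$\Pr\big(\langle\sigma,d\rangle>\lambda\|d\|_2^2/2+y/\lambda\big)\le e^{-y}.$$
At level $l$, use $\lambda=\vartheta4^l/(64J)$ and $y=2K4^l+l+x$, where $x\ge0$. Take a union bound and sum over the levels. The remainder $\sum_j|v_j^2-(v_j^J)^2|$ is at most $4$. Thus, with probability at least $1-e^{-x}$, for all $\beta$,
$$\sum_j\sigma_j\tilde X_j\le\frac\vartheta2\sum_j\tilde X_j+\frac{64J}\vartheta(2KJ+1+x)+4.$$

Let $W=\sup_\beta\sum_j(\sigma_j-\vartheta)X_\beta(z_j)$. Using (13) and $4\eta\le\vartheta/2$, we obtain $\Pr(W>t_0+t_1x)\le e^{-x}$, where
$$t_1=\frac{64J}\vartheta,\qquad t_0=t_1(2KJ+1)+4+2mu_0=O\Big(\frac{\iota^3\chi\Gamma'}\zeta\Big).$$
Consequently $\mathbb Ee^{W/(2t_1)}\le2e^{t_0/(2t_1)}$ for every fixed sample.

*Step 3: symmetrization.* Define
$$Z_\pm=m\sup_\beta\big[\pm(\hat{\mathbb E}-\mathbb E)X_\beta-\vartheta(\hat{\mathbb E}+\mathbb E)X_\beta\big].$$
Introduce an independent sample $z_j'$, apply Jensen's inequality, and swap each pair $(z_j,z_j')$ at random. For $\lambda>0$, this gives
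$$\mathbb Ee^{\lambda Z_\pm}\le\mathbb E\exp\Big(\lambda\sup_\beta\sum_j\big[(\sigma_j-\vartheta)X_\beta(z_j)+(-\sigma_j-\vartheta)X_\beta(z_j')\big]\Big)\le\mathbb Ee^{2\lambda W}.$$
The last step splits the supremum and uses Cauchy–Schwarz.

Take $\lambda=1/(4t_1)$. By Markov's inequality, with probability at least $1-\delta'$, both $Z_+$ and $Z_-$ are at most $T=2t_0+4t_1\log(4/\delta')$. On this event,
$$(1-\vartheta)\,|\hat{\mathbb E}X_\beta-\mathbb EX_\beta|\le2\vartheta\,\mathbb EX_\beta+T/m.$$
The lemma follows because $2\vartheta/(1-\vartheta)\le\zeta/2$. ∎

### A.3 Proof of Lemma 2

We have $8Hr/\zeta=O(\iota^8\chi H\Gamma/(\kappa^2n))$ and $\nu\ge\varepsilon/\kappa$. So, for $C$ large enough,
$$8Hr\le\zeta\nu.\tag{14}$$
We use four events, each of probability at least $1-\delta'$.

**The gain.** By (2),
$$G_\alpha(\beta;z)=\min_\pi\Big[\Omega_z(\pi)+\sum_f\beta_f\big(V^*_f(z)-V^\pi_f(z)\big)\Big],$$
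where $\Omega_z(\pi)=V^{\rm soft}_{\theta_\alpha}(z)-V^\pi_{\theta_\alpha}(z)-\mathrm{Ent}^\pi(z)$. This penalty is non-negative and vanishes at $\pi_\alpha$. By (1), $V^*_f(z)-V^\pi_f(z)$ is the integral of $g_f$ against a visitation measure of mass at most $H$.

Hence $G_\alpha(\beta;z)/(BH)$ has the form required by Lemma 5. On our first event,
$$|\hat G_\alpha(\beta)-G_\alpha(\beta)|\le\frac\zeta2G_\alpha(\beta)+BHr.$$
Together with (14), this is the first inequality of (8).

**The expert's sub-optimality.** Write $g_t=g_{f,t}(s_t,a_t)$, $D_t=D_{f,t}(s_t)$ and $\bar D_{t+1}=P_cD_{f,t+1}(s_t,a_t)$, with $D_{H+1}=\bar D_{H+1}=0$. The Bellman equations give
$$Q^{\bar\pi}_{f,t}(s_t,a_t)-V^{\bar\pi}_{f,t}(s_t)=-g_t+D_t-\bar D_{t+1}.$$
Also $V^*_f(z)-V_f^{\bar\pi}(z)=\sum_t\rho_tD_t$. Since $\bar\rho_t-\rho_t=\bar\rho_{t-1}$, with $\bar\rho_0=0$,
$$V^*_f(z)-\hat V_f(z)=\sum_t\bar\rho_tg_t-\sum_t\bar\rho_t(D_{t+1}-\bar D_{t+1}).\tag{15}$$

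Apply Lemma 5 twice, each time with a single $\pi$ and $\Omega=0$. The two functionals are $\frac1H\sum_t\bar\rho_tg_t$ and $\frac1{2H}\sum_t(D_{t+1}+\bar D_{t+1})$. The mean of the latter is at most $\Delta_f^{\rm unif}(\bar\pi)$. On our second and third events, for all $f$,
$$\Big|\hat{\mathbb E}\sum_t\bar\rho_tg_t-e^\rho_f\Big|\le\frac\zeta2e^\rho_f+Hr,\tag{16}$$
$$\hat{\mathbb E}\sum_t(D_{t+1}+\bar D_{t+1})\le4H\Delta_f^{\rm unif}(\bar\pi)+2Hr.\tag{17}$$

It remains to bound the martingale term in (15). Condition on the contexts of the batch and take the dictionary of Lemma 4 for the family $D_f$. Reveal the trajectories one transition at a time. For a dictionary element $\psi$, let $I_{j,t}\in\{0,1\}$ be its value at the next state, and let $\bar I_{j,t}$ be the conditional mean. Set both to zero at $t=H$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the two variables
$$\exp\Big(\pm\eta\sum_{j,t}\bar\rho_t(I_{j,t}-\bar I_{j,t})-\eta^2\sum_{j,t}\bar I_{j,t}\Big)$$
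have expectation at most one. A union bound weighted by $e^{-\mathrm{len}(\psi)}$ gives our fourth event, on which every $\psi$ satisfies
$$\Big|\sum_{j,t}\bar\rho_t(I_{j,t}-\bar I_{j,t})\Big|\le\eta\sum_{j,t}\bar I_{j,t}+\frac{\mathrm{len}(\psi)+\log(1/\delta')}\eta.$$
Multiply by $\omega_f(\psi)$ and sum over $\psi$. The residual $D_f-\tilde D_f$ lies between $0$ and $4\eta D_f+2u_0$. Therefore
$$\Big|\hat{\mathbb E}\sum_t\bar\rho_t(D_{t+1}-\bar D_{t+1})\Big|\le5\eta\,\hat{\mathbb E}\sum_t(D_{t+1}+\bar D_{t+1})+2Hu_0+\frac{\Lambda+\log(1/\delta')}{\eta m}.$$
For $C_1$ large, each of the last two terms is at most $Hr$. By (17) and $\eta=\zeta/(80H)$, the right side is at most $\frac\zeta4\Delta_f^{\rm unif}(\bar\pi)+3Hr$.

Combine this with (15) and (16). Using (7), $e_f^{\rm unif}\le e^\rho_f$ and (14), we conclude that
$$|\hat e_f-e^\rho_f|\le\frac\zeta2e^\rho_f+\frac\zeta4\big(2e^\rho_f+2\nu\big)+4Hr\le\zeta(e^\rho_f+\nu).$$
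This is the second inequality of (8). The four events hold together with probability at least $1-\delta/(RL)$. ∎
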